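# On batch normalisation, input-output Jacobians and depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch-normalised network has two input-output Jacobians. The train-mode Jacobian differentiates through the batch statistics, and the evaluation-mode Jacobian freezes them. On a batch of size $N$, each layer's two Jacobians differ entrywise by $O(1/N)$. We ask whether the two network Jacobians have the same *norm*, and answer this for sine-activated networks of any fixed width. We first prove a formula which determines the train-mode Frobenius norm, up to a factor $N^{o(1)}$, from the evaluation-mode norms of subnetworks. For shared weights and depth $\tau\log N$, we then compute the exponents of both spectral norms exactly. Below a critical value of $\tau$, the two Jacobians agree to vanishing relative error. Above it, the train-mode norm is larger by a power of $N$, and its exponent passes through infinitely many further phase transitions. The evaluation-mode Jacobian stops predicting the sharpness of the training loss at the same depth.

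## 1 Introduction

MacDonald, Valmadre and Lucey [1] explain progressive sharpening and the generalisation of flat minima through an ansatz tying the loss Hessian to the input-output Jacobian. With batch normalisation (BN) [2], their argument involves two different Jacobians. The Hessian is built from the train-mode Jacobian $J_T$, whereas their generalisation bound concerns the evaluation-mode Jacobian $J_V$. They connect the two by showing that the Jacobians of one BN layer differ by $O(N^{-1})$ in each entry [1, Theorem A.2], and they report that the choice of mode barely affects their measurements.

Their theory is about norms, however, and an $N\times N$ matrix with entries of size $N^{-1}$ can have norm one. We therefore ask: **up to what depth do $J_T$ and $J_V$ have the same norm, and what happens beyond it?**

Each train-mode layer Jacobian is the evaluation-mode one followed by a contraction, so one might expect $J_T$ to be the smaller. We find that it can be much larger. In evaluation mode, a perturbation stays with one example. In train mode, it can pass to another example through the batch statistics, at the price of a factor $1/N$. Different examples amplify well over different ranges of layers, and in a deep enough network the price is worth paying.

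We establish the following.

1. In Section 4, we prove a *relay formula* for $\|J_T\|_F$. It allows layer-dependent weights, including a Gaussian initialisation.
2. In Section 5, we evaluate the formula for shared weights. This yields a sharp critical depth $\tau_1\log N$ and the exact exponents of $\|J_T\|_2$ and $\|J_V\|_2$ on both sides of it.
3. In Section 6, we show that sharpness has the same critical depth. We also transfer the comparison of Jacobians to high-frequency feedforward sine networks with an arbitrary data density.

## 2 Related work

**Jacobians of normalised networks:** Yang et al. [3] derive gradient explosion for train-mode BN at infinite width. Labatie [4] studies input sensitivity with the statistics held fixed. Soleymani et al. [5] construct normalised networks whose worst-case Lipschitz constants are exponential in depth. These works concern growth within one mode. The closest comparison of the two modes that we know is the entrywise estimate of [1]. We are aware of no earlier theorem locating the depth at which their norms separate.

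**Globally coupled maps:** Physicists have long known that weak coupling can raise a Lyapunov exponent [6]. Takeuchi et al. [7] argue, using a diffusion approximation and simulations, that this effect survives as the number $N$ of globally coupled units grows. The idea that the largest tangent component reseeds the others at relative size $1/N$ comes from their paper. For positive scalar multipliers, Velasco, López and Pazó [8] identify the limiting exponent with the logarithm of the mean multiplier. These analyses send time to infinity first, while the rigorous work [9] treats mean-field observables with $N$ sent to infinity first. Our results describe the scale between these limits, where depth is proportional to $\log N$.

**Tools:** Our evaluation-mode calculation is a matrix version of Derrida's random energy model [10]. We also use a theorem of Guivarc'h and Le Page [11] and Weissler's hypercontractive inequality [12]. Lemma A.1 is a weak analogue on the torus of the Carbery–Wright inequality [13].

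## 3 Background and setting

### 3.1 The two Jacobians

Fix $\epsilon>0$. The map $\mathrm{bn}$ acts on each row $y\in\mathbb R^N$ of a feature matrix by
$$z=\frac{y-\mu\mathbf 1}{s},\qquad \mu=\frac1N\sum_i y_i,\qquad s^2=\epsilon+\frac1N\sum_i(y_i-\mu)^2 .$$
As in [1], evaluation mode treats this same $\mu$ and $s$ as constants. The two modes therefore have identical outputs, and their derivatives are
$$s^{-1}\mathrm{Id}\quad\text{(evaluation)},\qquad s^{-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T+zz^T}{N}\Big)\quad\text{(train)}. \tag{1}$$

No bound on $\|J_T\|_2$ by a multiple of $\|J_V\|_2$ holds for all networks. For instance, apply $\mathrm{ReLU}(-\mathrm{bn}(\mathrm{ReLU}(x)))$ to a scalar batch split equally between $1$ and $-1$. No example activates both ReLUs, so $J_V=0$. Yet (1) gives $\|J_T\|_2=\frac\epsilon2(\epsilon+\frac14)^{-3/2}$ for every even $N$. This example relies on correlation between layers. We will show that the norms separate even when the layers are independent.

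### 3.2 A network with independent phases

Fix a width $n$ and a gain $\gamma>0$. Given $n\times n$ weight matrices $W_1,\dots,W_L$, define $n\times N$ preactivations by
$$\Theta_0=X_0,\qquad \Theta_l=\gamma\,\mathrm{bn}(W_l\sin\Theta_{l-1})+X_l. \tag{2}$$
The $i$th example consists of the $i$th columns of $X_0,\dots,X_L$. Examples are i.i.d. and uniform on the hypercube $[0,2\pi]^{n(L+1)}$. With shared weights, (2) is a batch-normalised recurrent network [14] with sine activations [15]. We let $J_T$ and $J_V$ be the derivatives of $\Theta_L$ with respect to $\Theta_0$ in the two modes.

The *phases*, meaning the entries of the $\Theta_l$ modulo $2\pi$, are i.i.d. and uniform. Let $S_l$ be the diagonal matrix of the values $s$ at layer $l$. The evaluation-mode layer Jacobian $V_l$ is block diagonal, with one block for each example:
$$V_{l,i}=\gamma S_l^{-1}W_l\,\mathrm{diag}(\cos\Theta_{l-1,i}).$$
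By (1), the train-mode layer Jacobian is
$$T_l=(\mathrm{Id}-Q_l)V_l,\qquad (Q_l)_{ij}=\tfrac1N\,\mathrm{diag}\big(1+z_{ci}z_{cj}\big)_{c=1}^n, \tag{3}$$
where $z=\mathrm{bn}(W_l\sin\Theta_{l-1})$. Here $0\preceq Q_l\preceq\mathrm{Id}$ and $\operatorname{rank}Q_l\le2n$.

For an interval of layers $I=[u,v]$, write $T_I=T_v\cdots T_u$, and define $V_I$ and $V_{I,i}$ likewise. Empty products are identities. Thus $J_T=T_{[1,L]}$ and $J_V=V_{[1,L]}$. The spectral norm $\|J_V\|_2=\max_i\|V_{[1,L],i}\|_2$ is the empirical Jacobian norm of [1].

## 4 General theory

We begin with a mild nondegeneracy condition. The depth and weights may depend on $N$. Proofs of all results are in Appendix A.

**Definition 4.1.** The weights are **admissible** if, for some constant $C$ and all large $N$:

- the absolute values of their entries, the reciprocals of those values, and the norms $\|W_l^{-1}\|_2$ are at most $(\log N)^C$;
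- $\prod_l(1+\|W_l\|_2)(1+\|W_l^{-1}\|_2)\le N^C$.

The second condition forces $L=O(\log N)$. At such depths, repeating a fixed invertible matrix with no zero entries is admissible. So are i.i.d. Gaussian weights, with probability tending to one.

Define the **relay value**
$$R=\max_{I_1,\dots,I_k}\ N^{-(k-1)}\prod_{j=1}^k\|V_{I_j}\|_F ,$$
where the maximum is over partitions of $[1,L]$ into any number $k\ge1$ of nonempty intervals. Let $R'$ be the same maximum restricted to $k\ge2$, with $R'=0$ if $L=1$. Both quantities are computed entirely in evaluation mode.

**Theorem 4.2 (relay formula).** *Suppose the weights are admissible, and let $\eta>0$. With probability tending to one as $N\to\infty$,*
$$N^{-\eta}R\le\|J_T\|_F\le N^{\eta}R \tag{4}$$
*and*
$$\|J_T-J_V\|_F\le N^\eta\big(R'+N^{-1/2}\|J_V\|_F\big). \tag{5}$$

In words, the train-mode norm is found by cutting the network in the best possible way, multiplying the evaluation-mode norms of the pieces, and paying $1/N$ for each cut.

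Since $J_T-J_V$ has rank at most $2nL=O(\log N)$, we also have
$$\|J_T\|_2\ \ge\ \frac{\|J_T\|_F-\|J_V\|_F}{\sqrt{2nL}}-\|J_V\|_2. \tag{6}$$
Hence (4) holds for the spectral norm too whenever $R$ exceeds $\|J_V\|_F$ by a power of $N$.

## 5 The critical depth

In this section every $W_l$ equals a fixed invertible matrix $W$ with no zero entries. Let $\bar S$ be diagonal with $\bar S_{cc}^2=\epsilon+\frac12\sum_{c'}W_{cc'}^2$, and put $\bar W=\gamma\bar S^{-1}W$. In an infinite batch, a single example sees i.i.d. matrices $A_l=\bar W\,\mathrm{diag}(\cos\theta_l)$, with $\theta_l$ uniform on $[0,2\pi]^n$. Their moment exponent is
$$\Lambda(p)=\lim_{m\to\infty}\frac1m\log\mathbb E\|A_m\cdots A_1\|_2^p,\qquad p>0 .$$
For $\tau\ge0$ and integers $k\ge1$, set
$$M(\tau)=\inf_{p>0}\frac{1+\tau\Lambda(p)}p,\qquad G_k(\tau)=\inf_{0<p\le2}\frac{k+\tau\Lambda(p)}p-(k-1),\qquad G=\max_{k\ge1}G_k .$$
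The function $G_k$ will be the exponent of a relay with $k$ pieces.

**Proposition 5.1.** *The function $\Lambda$ is analytic and strictly convex, and $\tau_*:=1/(\Lambda'(1)-\Lambda(1))$ is positive and finite. There are numbers $0=\tau_0<\tau_1<\tau_2<\cdots$, independent of $\gamma$, with*
$$k\tau_*<\tau_k<(k+1)\tau_*\qquad(k\ge1),$$
*such that:*

1. *$G=G_k$ on $[\tau_{k-1},\tau_k]$, and the derivative of $G$ jumps upwards at every $\tau_k$, $k\ge1$;*
2. *$\max_{k\ge2}G_k<M$ on $(0,\tau_1)$;*
3. *$M=G_1$ on $[\tau_1,\infty)$, and $G>G_1$ on $(\tau_1,\infty)$.*

**Theorem 5.2.** *Suppose $L/\log N\to\tau\in(0,\infty)$. Then, in probability,*
$$\log_N\|J_V\|_2\to M(\tau),\qquad \log_N\|J_T\|_2\to\begin{cases}M(\tau),&\tau\le\tau_1,\\ G_k(\tau),&\tau_{k-1}\le\tau\le\tau_k,\ k\ge2.\end{cases}$$
*The Frobenius norms of $J_V$ and $J_T$ have exponents $G_1(\tau)$ and $G(\tau)$ respectively. For $\tau\neq\tau_1$ there is $\delta>0$ such that, with probability tending to one,*
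$$\|J_T-J_V\|_2\le N^{-\delta}\|J_V\|_2\ \text{ if }\tau<\tau_1,\qquad \|J_T\|_2\ge N^{\delta}\|J_V\|_2\ \text{ if }\tau>\tau_1. \tag{7}$$

**Below the critical depth:** For $0<\tau<\tau_1$, the substitution made in [1] is valid in a strong sense. The matrices themselves are close in relative spectral norm, even though every $Q_l$ has norm one.

**Vanishing and exploding together:** Multiplying $\gamma$ by $a$ adds $\tau\log a$ to both $M$ and $G$. For every $\tau>\tau_1$ there is therefore an interval of gains on which $M<0<G$. For these gains the evaluation-mode Jacobian tends to zero uniformly over the batch, while the train-mode norm tends to infinity.

**Large depth:** One has $G(\tau)\le1+\tau\Lambda(1)$, with equality at the positive multiples of $\tau_*$. Each example thus carries the perturbation for about $\tau_*\log N$ layers before passing it on. The limiting slope $\Lambda(1)$ is consistent with the predictions of [7, 8].

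**Width one:** Here $\Lambda(p)=p\log|\bar W|+\log\mathbb E|\cos\theta|^p$, which gives $\tau_*=1/(\log\pi-1)$. The critical depth lies between $6.9\log N$ and $13.9\log N$, whatever the values of $W$, $\gamma$ and $\epsilon$.

## 6 Sharpness and feedforward networks

We now return to the ansatz of [1]. Keep the setting of Section 5. Take as parameters $W$, $\gamma$ and a bias vector for each $\Theta_l$, with the biases evaluated at zero. For the square loss $N^{-1}\|\Theta_L-Y\|_F^2$, the Gauss-Newton matrix is $\frac2N DF^TDF$, where $DF$ is the parameter derivative of $\Theta_L$. It equals the Hessian when the labels are fitted. Let $\sigma_T$ and $\sigma_V$ be its largest eigenvalues in the two modes.

**Theorem 6.1.** *Suppose $\Lambda\ge0$, which holds for all sufficiently large $\gamma$. If $L/\log N\to\tau\in(0,\infty)$, then, in probability,*
$$\log_N\sigma_V\to2G_1(\tau)-1,\qquad\log_N\sigma_T\to2G(\tau)-1 .$$

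The mean squared evaluation-mode Jacobian, $N^{-1}\|J_V\|_F^2$, therefore gives the train-mode sharpness up to a factor $N^{o(1)}$ exactly when $\tau\le\tau_1$. At greater depths it falls short by a power of $N$. Coupling through the batch statistics is thus a further mediating factor, beyond the three listed in [1].

Our last result replaces the inputs $X_1,\dots,X_L$ by high frequency. Consider the feedforward network
$$\Theta_0=\gamma X+\beta_0\mathbf 1^T,\qquad\Theta_l=\gamma\,\mathrm{bn}(W_l\sin\Theta_{l-1})+\beta_l\mathbf 1^T . \tag{8}$$
The columns of $X$ are i.i.d. with any density on $\mathbb R^n$, and the biases $\beta_l$ are independent and uniform on $[0,2\pi]^n$. The input-output Jacobians are $\gamma J_T$ and $\gamma J_V$.

**Theorem 6.2.** *For admissible weights, there is a sequence $\gamma_N$ such that Theorem 4.2 holds for (8) whenever $\gamma\ge\gamma_N$. With weights and depth as in Theorem 5.2, the sequence can be chosen so that (7) also holds and $\log_N(\|J_T\|_2/\|J_V\|_2)$ has the same limit as for (2).*

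## 7 Discussion

The main restriction is the model. The proofs use independence of the phases and the reflection symmetry of the sine, and they do not cover ReLU networks or weights trained on the batch. Theorem 6.2 gives no rate for $\gamma_N$, so feedforward networks of fixed gain remain open. For independent Gaussian weights, we have proved the relay formula but have not evaluated it.

The results are also asymptotic, with width fixed and depth $O(\log N)$, and we report no experiments. Since $R$ involves only evaluation-mode Jacobians of subnetworks, the relay formula could be tested directly on practical architectures.

## 8 Conclusion

We determined when the entrywise agreement between train-mode and evaluation-mode BN extends to the norm of a deep sine network's Jacobian. The agreement ends at a sharp depth proportional to the logarithm of the batch size. Past that depth, both the Jacobian and the sharpness are governed by perturbations that pass from one example to another.

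## Appendix A: Proofs

We treat the phases as the underlying random variables. Replacing one phase $\theta$ of $\Theta_{l-1}$ by $\pi-\theta$ preserves their law and every $S$ and $Q$. Its only effect on the layer Jacobians is to negate one column of $V_l$ and of $T_l$. We call this a *reflection*.

The letters $c,C$ denote positive constants (except when $c$ indexes a channel), and $K$ denotes a positive quantity bounded by a fixed power of $\log N$. They may change from line to line. An event is *very likely* if it fails with probability $O((\log N)^{-q})$ for every $q$. The estimates below are uniform, so we may intersect $K$ such events. We take $0<\eta<1/4$ throughout.

### A.1 The relay formula

**Lemma A.1.** *For all $d$ and $q\ge2$ there is $C$ with the following property. If $P\ne0$ is a real trigonometric polynomial of total degree at most $d$, in any number of independent uniform phases, then*
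$$\mathbb P\big(|P|\le e^{-u}\|P\|_{L^2}\big)\le Cu^{-q}\qquad(u>0).$$

*Proof.* Normalise $\|P\|_{L^2}=1$ and put $f=\log(P^2+e^{-2u})$. Define $\mathcal Kf(\theta)=\mathbb E f(\theta+t\omega)$, where $t$ is uniform on $[0,2\pi]$ and $\omega$ has independent uniform entries in $\{0,1\}$.

The operator $\mathcal K$ multiplies $e^{i\alpha\cdot\theta}$ by $\mathbb P(\alpha\cdot\omega=0)$, which is at most $1/2$ for $\alpha\neq0$. So $\mathcal K^j-\mathbb E$ has norm at most $2^{-j}$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^q$ is at most $1/2$ for some $j=j(q)$. Hence
$$\|f-\mathbb Ef\|_{L^q}\le2\|f-\mathcal K^jf\|_{L^q}\le2j\|f-\mathcal Kf\|_{L^q}.$$

For fixed $\theta$ and $\omega$, factorisation shows that $t\mapsto f(\theta+t\omega)$ is a constant plus at most $4d$ functions $\log|e^{it}-a|$ with $|a|\le1$. These functions are uniformly bounded in $L^q(dt)$. If $t'$ is an independent copy of $t$, then $(\theta+t'\omega,\theta+t\omega)$ has the same law as $(\theta,\theta+t\omega)$. It follows that $\|f-\mathcal Kf\|_{L^q}\le C$, and so $\|f-\mathbb Ef\|_{L^q}\le C$.

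The multiplier $e^{im\theta}\mapsto3^{-|m|/2}e^{im\theta}$ is a contraction from $L^2$ to $L^4$ of the circle [12]. Tensorising gives $\|P\|_{L^4}\le3^{d/2}$. By Paley–Zygmund, $\mathbb P(P^2\ge\frac12)\ge9^{-d}/4$, and therefore $\mathbb Ef\ge-C$. The event in the statement implies $f\le\log2-2u$, so Markov's inequality completes the proof. ∎

**Lemma A.2.** *Let $a,b\in\mathbb R^{nN}$ be deterministic unit vectors, and let $\Xi$ be an independent diagonal matrix of i.i.d. uniform signs. Uniformly in $a,b,l$, it is very likely that*
$$|a^T\Xi\,T_{l+1}T_l\,b|\ge N^{-1-\eta},\qquad |a^T\Xi\,T_l\mathbf 1|\ge N^{-\eta}.$$

*Proof.* We first make three estimates for one layer. We drop its index and define $\bar S,\bar W$ from its weights as in Section 5.

*Polynomial approximation.* In each channel, $\Delta=s^2-\bar s^2$ is a trigonometric polynomial of degree two, where $\bar s$ is the corresponding entry of $\bar S$. Both $\Delta$ and $\mu$ have $L^6$ norm at most $KN^{-1/2}$. In (1), write $s^{-1}zz^T=s^{-3}(y-\mu\mathbf 1)(y-\mu\mathbf 1)^T$. Replace $s^{-1}$ and $s^{-3}$ by their quadratic Taylor polynomials in $\Delta$. Since $s^2,\bar s^2\ge\epsilon$, the remainders are at most $C|\Delta|^3$. This gives a matrix $\tilde T$ of trigonometric polynomials of degree at most seven, with
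$$\|T\|_2,\ \|\tilde T\|_2\le K,\qquad\mathbb E\|T-\tilde T\|_2^2\le KN^{-3}. \tag{9}$$

*Entries.* For examples $i\ne j$,
$$NT_{(c,i),(c',j)}=-(1+z_{ci}z_{cj})\,\gamma s_c^{-1}W_{cc'}\cos\theta_{c'j}.$$
Replacing $\mu_c$ by $0$ and $s_c$ by $\bar s_c$ changes this by at most $KN^{-1/2}$ in $L^2$. After the replacement, $z_{ci}$ is centred and independent of example $j$, so the second moment is at least $\bar W_{cc'}^2/2\ge1/K$. Entries with $i=j$ have second moment at least $1/K$ by (3). Thus, for all coordinates $\alpha,\beta$,
$$\mathbb ET_{\alpha\beta}^2\ge1/(KN^2). \tag{10}$$

*Rows.* Put $a'=\Xi a$. The entries of $Q$ are at most $K/N$ in absolute value, so $\mathbb E\|Qa'\|_2^2=\sum_\alpha a_\alpha^2\,\mathbb E\|Qe_\alpha\|_2^2\le K/N$. Outside a set of $\Xi$ of probability $KN^{-1/2}$, we therefore have $\mathbb E[\|Qa'\|_2^2\mid\Xi]\le N^{-1/2}$. Fix a $\Xi$ with this property for both layers. Then $T^Ta'$ is within $KN^{-1/4}$ in $L^2$ of the vector with blocks $\mathrm{diag}(\cos\theta_i)\bar W^Ta'_i$. Since $\|\bar W^{-1}\|_2\le K$,
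$$\mathbb E\|T^Ta'\|_2^2\ge1/K. \tag{11}$$

Reflections remove all cross terms in the following second moments, so (10) and (11) give
$$\mathbb E(a'^TT_{l+1}T_lb)^2=\sum_{\alpha,\beta}\mathbb E(T_{l+1}^Ta')_\alpha^2\ \mathbb E(T_l)_{\alpha\beta}^2\ b_\beta^2\ge\frac1{KN^2},$$
$$\mathbb E(a'^TT_l\mathbf 1)^2=\mathbb E\|T_l^Ta'\|_2^2\ge\frac1K .$$
By (9), replacing each $T$ by $\tilde T$ changes the two random variables by at most $KN^{-3/2}$ and $KN^{-1}$ in $L^2$, respectively. The lower bounds on second moments are preserved, and the changes are very likely below $N^{-5/4}$ and $N^{-1/2}$. Now apply Lemma A.1 with $d=14$ and $u=\frac\eta2\log N$. ∎

**Lemma A.3.** *It is very likely that $\|J_T\mathbf 1\|_2\ge N^{-\eta}\|J_T\|_F$, and that*
$$\|T_{I'}T_I\|_F\ge N^{-1-\eta}\|T_{I'}\|_F\|T_I\|_F$$
*for all nonempty intervals $I,I'$ such that $I'$ immediately follows $I$.*

*Proof.* Write $T_{I'}=B'T_{l+1}$ and $T_I=T_lB$. The matrices $B'$, $T_{l+1}T_l$ and $B$ are independent. Replacing $B'$ by $B'\Xi$ leaves the joint law of the norms unchanged. This follows by reflection if $B'$ is a nonempty product, and is immediate if $B'=\mathrm{Id}$.

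Write the rows of $B'$ as $\rho_\alpha a_\alpha^T$ and the columns of $B$ as $\nu_\beta b_\beta$, with $a_\alpha,b_\beta$ unit vectors. Then
$$\|B'\Xi T_{l+1}T_lB\|_F^2=\sum_{\alpha,\beta}\rho_\alpha^2\nu_\beta^2\,(a_\alpha^T\Xi T_{l+1}T_lb_\beta)^2.$$
Condition on $B,B'$. By Markov's inequality, the pairs violating the first bound of Lemma A.2 very likely carry at most half of the total weight $\sum\rho_\alpha^2\nu_\beta^2$. The sum is then at least $\frac12N^{-2-2\eta}\|B'\|_F^2\|B\|_F^2$.

Now use $\|T_{I'}\|_F\le K\|B'\|_F$ and $\|T_I\|_F\le K\|B\|_F$, decrease $\eta$, and take a union bound over at most $L^3$ pairs of intervals. The bound on $J_T\mathbf 1$ follows in the same way from $J_T=B'T_1$ and the second bound of Lemma A.2. ∎

Let $R_\alpha(I)$ and $R'_\alpha(I)$ be defined like $R$ and $R'$, for partitions of $I$ and with a price $N^{-\alpha}$ for each cut. We omit $I$ when it is $[1,L]$.

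**Lemma A.4.** *It is very likely that every nonempty interval $I$ satisfies*
$$\|T_I-V_I\|_F\le N^{-1/2+\eta}\|V_I\|_F+\tfrac12R'_{1-\eta}(I).$$

*Proof.* Expand the product of the factors (3). Each nonempty subset $\{l_1<\dots<l_r\}$ of $I$ contributes to $T_I-V_I$ the term
$$\pm V_{I_{r+1}}Q_{l_r}V_{I_r}\cdots Q_{l_1}V_{I_1},$$
where the $I_j$ are obtained by cutting $I$ after each $l_j$. Only $I_{r+1}$ can be empty. The $(i_{r+1},i_1)$ block of this term is a sum, over $i_2,\dots,i_r$, of
$$\pm V_{I_{r+1},i_{r+1}}(Q_{l_r})_{i_{r+1}i_r}\cdots(Q_{l_1})_{i_2i_1}V_{I_1,i_1}.$$

Independently for each layer and example, reflect all $n$ phases together with probability $1/2$. Let $\mathbb E'$ denote the average over these choices. They preserve the law of the phases, every $Q_l$ and every $\|V_{I_j,i}\|_F$. They also multiply distinct summands by distinct products of independent signs, so the summands are orthogonal under $\mathbb E'$. Since $\|(Q_l)_{ij}\|_2\le K/N$, the root mean square Frobenius norm of the term is at most
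$$(K/N)^r\prod_{j=1}^{r+1}\|V_{I_j}\|_F .$$
An empty last interval has Frobenius norm $\sqrt{nN}$, and there are at most $L^r$ ways to make $r$ cuts. Minkowski's inequality therefore gives
$$\big(\mathbb E'\|T_I-V_I\|_F^2\big)^{1/2}\le KN^{-1/2}\|V_I\|_F+2\sum_{r\ge1}(KLN^{-\eta})^r\,R'_{1-\eta}(I).$$
By Markov's inequality, the claimed bound fails for a given $I$ with probability at most $KN^{-2\eta}$. There are at most $L^2$ intervals. ∎

*Proof of Theorem 4.2.* We first bound the number of pieces in an optimal partition. Let $\alpha\in[3/4,1]$. Since $\|V_I\|_F\le\sqrt{nN}\prod_{l\in I}\|V_l\|_2$, admissibility shows that a partition into $k$ pieces has value at most $N^{C-k/5}$.

In the other direction, $\|V_I\|_F\ge\prod_{l\in I}\|V_{l,1}^{-1}\|_2^{-1}$. Admissibility and $\mathbb E|\cos\theta|^{-1/2}<\infty$ give $\mathbb E\prod_l\|V_{l,1}^{-1}\|_2^{1/2}\le N^C$. So, very likely, all partitions with $k\le2$ have value at least $N^{-C}$. The maxima $R_\alpha$ and $R'_\alpha$ are then attained with at most $k_0$ pieces, where $k_0$ is a constant independent of $\alpha$. In particular, $R'_{1-\eta}\le N^{k_0\eta}R'$.

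As $\eta$ is arbitrary, Lemma A.4 now gives (5), and hence the upper bound in (4).

For the lower bound, take a partition $I_1,\dots,I_k$ attaining $R_{1-\eta}$ with $k\le k_0$. Refining a piece cannot increase its value, so $R'_{1-\eta}(I_j)\le\|V_{I_j}\|_F$ for every $j$. Lemma A.4 then gives $\|T_{I_j}\|_F\ge\frac13\|V_{I_j}\|_F$. Applying Lemma A.3 a total of $k-1$ times yields
$$\|J_T\|_F\ge3^{-k}N^{-2\eta(k-1)}R_{1-\eta}\ge3^{-k_0}N^{-2k_0\eta}R .$$
Both lemmas hold simultaneously for all intervals, so they apply to this random partition. ∎

### A.2 The critical depth

By submultiplicativity, $\Lambda(p)$ exists and $\mathbb E\|A_m\cdots A_1\|_2^p\ge e^{m\Lambda(p)}$. By Hölder's inequality, $\Lambda$ is convex. Also $|\Lambda(p)|\le Cp$, because $A_1$ is bounded and $\log\|A_1^{-1}\|_2$ is integrable. Consequently $M$ and the $G_k$ are concave and uniformly Lipschitz. Taking $p=2$ shows that $G_k\to-\infty$ as $k\to\infty$, so $G$ is well defined.

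*Proof of Proposition 5.1.* Analyticity is immediate for $n=1$. For $n\ge2$ we use the following case of [11, Theorem A]: $\Lambda$ is analytic on $(0,\infty)$ if $A_1$ is bounded and invertible, $\|A_1^{-1}\|_2$ has a finite moment of some positive order, and the semigroup generated by its support has these two properties.

- *It contains a matrix with a unique, simple eigenvalue of largest modulus.* Here $\bar W\,\mathrm{diag}(1,\delta,\dots,\delta)$ is one for small $\delta$, because $\bar W_{11}\ne0$.
- *It preserves no finite union of nonzero proper subspaces.* Given $v\ne0$, choose a diagonal $D_1$ such that $\bar WD_1v$ has no zero coordinate. The vectors $\bar WD_2\bar WD_1v$ then fill an open set as the diagonal matrix $D_2$ varies.

The moment of order $1/2$ is finite, so the theorem applies.

Next we show that $\Lambda$ is not affine. For a nonzero seminorm $g$ on $\mathbb R^n$, Jensen's inequality gives $\mathbb Eg(\cos\theta)\ge\frac2\pi\max_cg(e_c)$. Hence $Z=g(\cos\theta)/\mathbb Eg(\cos\theta)$ is at most $1/2$ whenever $\|\cos\theta\|_\infty\le1/(\pi n)$. It follows that
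$$\mathbb E\sqrt Z=1-\tfrac12\mathbb E(\sqrt Z-1)^2\le e^{-c},$$
with $c$ independent of $g$. Given $A_1,\dots,A_{l-1}$, the quantity $\mathbb E[\|A_m\cdots A_1\|_2\mid A_1,\dots,A_l]$ is a seminorm of $\cos\theta_l$. Applying the bound for $l=m,\dots,1$ gives $\Lambda(1/2)\le\Lambda(1)/2-c$. As $\Lambda(0+)=0$, the function is not affine. Being analytic and convex, it is strictly convex.

Thus $\Lambda(p)/p$ and $H(p)=p\Lambda'(p)-\Lambda(p)$ are strictly increasing, $H(0+)=0$, and $\tau_*=1/H(1)\in(0,\infty)$. The derivative of $(k+\tau\Lambda(p))/p$ is $(\tau H(p)-k)/p^2$. The infimum defining $G_k$ therefore has a unique minimiser $p_k$. It is greater than, equal to or less than $1$ according as $\tau$ is less than, equal to or greater than $k\tau_*$. Moreover, $G_k'(\tau)=\Lambda(p_k)/p_k$.

Substituting each minimiser into the other infimum gives
$$1/p_{k+1}-1\le G_{k+1}-G_k\le1/p_k-1,$$
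with strict inequalities when $p_k\ne p_{k+1}$. So $G_{k+1}-G_k$ is negative for $\tau\le k\tau_*$ and positive for $\tau\ge(k+1)\tau_*$. Between these values $p_k<p_{k+1}$, so its derivative is positive. Let $\tau_k$ be its unique zero. This proves the bounds on $\tau_k$, part 1, and the inequality in part 3. Changing $\gamma$ adds the same linear function to every $G_k$, so it does not move the $\tau_k$.

If $\tau H(2)\ge1$, the infimum defining $M$ is attained in $(0,2]$, so $M=G_1$. This covers $\tau\ge\tau_1$ and completes part 3.

For $0<\tau<\tau_1$ we have $\max_{k\ge2}G_k=G_2<G_1$, which proves part 2 when $\tau H(2)\ge1$. Otherwise, strict monotonicity of $\Lambda(p)/p$ gives
$$M=\inf_{p\ge2}\Big(\frac1p+\frac{\tau\Lambda(p)}p\Big)>\frac{\tau\Lambda(2)}2\ge G_2 . \qquad∎$$

**Lemma A.5.** *If $L/\log N\to\tau\in(0,\infty)$, then $\log_N\|J_V\|_2\to M(\tau)$ and $\log_N\|J_V\|_F\to G_1(\tau)$ in probability.*

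*Proof.* Put $x_i=\|V_{[1,L],i}\|_2$. Up to constants, the two norms are $\|x\|_q$ for $q=\infty$ and $q=2$. We must show that $\log_N\|x\|_q$ tends to $\inf_{0<p\le q}(1+\tau\Lambda(p))/p$, where $p$ is finite.

*Upper bound.* For each $i$, the matrices $V_{l,i}$ are i.i.d. in $l$, bounded, and converge in law to $A_1$. Splitting the product into long blocks of fixed length gives $\mathbb Ex_i^p\le N^{\tau\Lambda(p)+o(1)}$. Now apply Markov's inequality to $\|x\|_q^p\le\sum_ix_i^p$, which holds for $p\le q$.

*Reduction to independent scalars.* Fix a large $m$, and put $U=|(A_m\cdots A_1)_{11}|$ and $B=A_{m-1}\cdots A_3\bar W$. Then
$$(A_m\cdots A_1)_{11}=\cos\theta_{1,1}\sum_{c,c'}\bar W_{1c}\cos\theta_{m,c}\,B_{cc'}\cos\theta_{2,c'}\,\bar W_{c'1}.$$
Given $B$, this is a trigonometric polynomial of degree three with $L^2$ norm at least $c\|B\|_2\ge c\|A_{m-1}\cdots A_2\|_2$. By Lemma A.1, $\mathbb EU^p\ge\frac12e^{m\Lambda(p)-Cp}$, with $C$ independent of $m$ and $p$.

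Let $u>0$ be a median of $U$, let $\chi$ be an independent Bernoulli$(1/2)$ variable, and set $Y=\frac12\chi U\,1_{\{U\ge u\}}$. Then
$$\psi(p):=\log\mathbb EY^p\ge m\Lambda(p)-Cp-\log8\qquad(p>0). \tag{12}$$

Appending fewer than $m$ layers increases norms by at most a constant factor, so we may assume that $m$ divides $L$. Split the layers into blocks of length $m$. With probability tending to one, all the $S_l$ are so close to $\bar S$ that, for every example, each block product $P$ of the $V_{l,i}$ is within $u/2$ of the product of $A$'s with the same phases.

Propagate $e_1$ through the blocks of example $i$, and let $v$ be the vector entering block $b$. Reflecting the first phase of that block negates only the first column of $P$. At least one of the two choices of sign gives $|(Pv)_1|\ge|P_{11}||v_1|$. Select such a choice by a fixed rule, and let $\chi_{b,i}$ indicate that it occurs.

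Condition on everything except these signs, one for each $(b,i)$. The selected sign depends only on earlier signs, so the $\chi_{b,i}$ are i.i.d. Bernoulli$(1/2)$. The variables $U$ of the blocks are i.i.d. and do not depend on these signs. Hence, with probability tending to one,
$$x_i\ge\prod_{b=1}^{L/m}Y_{b,i}\quad\text{for all }i,$$
where the $Y_{b,i}$ are i.i.d. copies of $Y$.

*Lower bound.* Put $t=\tau/m$, with $m$ large enough that $t\log8<1$. Let $e(p)=1-t(p\psi'(p)-\psi(p))$. This function is continuous and nonincreasing, with $e(0+)\in(0,1]$.

Fix $p$ with $e(p)>0$. Tilting the law of $Y$ by $Y^p$ and applying the law of large numbers shows that one of the products exceeds $N^{t\psi'(p)-o(1)}$ with probability at least $N^{e(p)-1-o(1)}$. By independence, at least $N^{e(p)-o(1)}$ of them do so, with probability tending to one. Therefore
$$\log_N\|x\|_q\ge t\psi'(p)+\frac{e(p)}q-o(1)=\frac{1+t\psi(p)}p-e(p)\Big(\frac1p-\frac1q\Big)-o(1).$$
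Let $p$ increase to the smaller of $q$ and the first zero of $e$, taken to be infinite if there is none. Then $e(p)(1/p-1/q)\to0$, so the exponent is at least $\inf_{0<p\le q}(1+t\psi(p))/p$. By (12) and $|\Lambda(p)|\le Cp$,
$$\frac{1+t\psi(p)}p\ge(1-t\log8)\,\frac{1+\tau\Lambda(p)}p-O(1/m)$$
uniformly in $p$. Let $m\to\infty$. ∎

*Proof of Theorem 5.2.* Lemma A.5 gives the claims about $J_V$. It also gives
$$\log_N\|V_I\|_F\le G_1(|I|/\log N)+o(1)\quad\text{for all intervals }I\text{ simultaneously}, \tag{13}$$
in probability. To see this, apply the lemma to the boundedly many intervals with endpoints on a grid of mesh $\delta\log N$. Any $I$ can be shortened to such an interval, or to the empty one, by removing $O(\delta\log N)$ layers of bounded norm. Since $G_1$ is Lipschitz and $G_1(0)=1/2$, letting $\delta\to0$ proves (13).

By concavity, (13) bounds the exponent of any partition into $k\le k_0$ pieces by $kG_1(\tau/k)-(k-1)=G_k(\tau)$. By Lemma A.5, pieces of equal length attain this exponent for each fixed $k$. Theorem 4.2 therefore yields
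$$\log_N\|J_T\|_F\to G(\tau),\qquad\log_N\|J_T-J_V\|_F\le\max_{k\ge2}G_k(\tau)+o(1).$$
In the second statement we used $G_2\ge G_1-1/2$, which follows from $p\le2$.

If $\tau<\tau_1$, part 2 of Proposition 5.1 gives the first half of (7), and hence the limit $M(\tau)$ for the spectral exponent.

If $\tau>\tau_1$, then $G>G_1=M$. By (6), the spectral and Frobenius norms of $J_T$ have the same exponent, and the second half of (7) follows.

If $\tau=\tau_1$, the Frobenius norm supplies the upper bound $G(\tau_1)=M(\tau_1)$. For the lower bound, use $\|T_{[1,L']}\|_2\le C^{L'-L}\|J_T\|_2$ with $L'\sim(\tau_1+\delta)\log N$, and let $\delta\to0$. ∎

### A.3 Sharpness

*Proof of Theorem 6.1.* Moving all coordinates of the bias of $\Theta_0$ together gives $\sigma_T\ge\frac2{nN}\|J_T\mathbf 1\|_2^2$. The lower bound for $\sigma_T$ then follows from Lemma A.3 and Theorem 5.2. In evaluation mode, the derivative with respect to this bias has $n$ columns and Frobenius norm exactly $\|J_V\|_F$, which gives the lower bound for $\sigma_V$.

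For the upper bound, $DF$ has $O(L)$ columns. Each is a sum of at most $L+1$ vectors $T_{[l+1,L]}w$, where $w$ is a parameter derivative of layer $l$. The vector $w$ is independent of the phases of $\Theta_l$, and its entries are bounded because the entries of $Q_l$ are $O(1/N)$.

Averaging over reflections of $\Theta_l$ bounds the mean of $\|T_{[l+1,L]}w\|_2^2$ by $C\|T_{[l+1,L]}\|_F^2$. Markov's inequality and a union bound give
$$\sigma_T\le N^{-1+o(1)}\max_l\|T_{[l+1,L]}\|_F^2 .$$
Since $\Lambda\ge0$, the function $G$ is nondecreasing, and $G(0)=1/2$. Theorem 5.2 and the grid argument used for (13) bound the maximum by $N^{2G(\tau)+o(1)}$. The same argument with $V$ and $G_1$ bounds $\sigma_V$. ∎

### A.4 Feedforward networks

*Proof of Theorem 6.2.* Fix $N\ge2$ and the weights. We show that the phases of (8) converge in law to i.i.d. uniform phases as $\gamma\to\infty$, using Poincaré's method of arbitrary functions.

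For $f\in L^1(\mathbb R^{n\times N})$, the image of the measure $f(y)\,dy$ under $y\mapsto\gamma y\bmod2\pi$ converges in total variation to $\int f$ times the uniform law. This is a direct count for indicators of boxes, and follows in general by density. In particular, $\Theta_0$ becomes uniform.

Next, the map $\Theta\mapsto Z=\mathrm{bn}(W_l\sin\Theta)$ sends absolutely continuous laws to absolutely continuous laws on the space of matrices with zero row sums. Indeed, $\Theta\mapsto W_l\sin\Theta$ is a local diffeomorphism almost everywhere, centring is a linear surjection onto that space, and division by $s$ is a diffeomorphism onto an open subset of it.

If $g\in\mathbb R^n$ is an independent Gaussian vector, then $Z+g\mathbf 1^T$ has a density on $\mathbb R^{n\times N}$. Replacing $Z$ by this matrix does not change the law of $\gamma Z+\beta_l\mathbf 1^T$ modulo $2\pi$, because $\beta_l$ is uniform. Hence the transition operator from the phases of $\Theta_{l-1}$ to those of $\Theta_l$ converges strongly on $L^1$ to the averaging operator. It is also a contraction. By induction on $l$,
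$$\mathbb E\prod_l\phi_l(\Theta_l)\to\prod_l\int\phi_l$$
for all continuous functions $\phi_l$ on the torus, where the integrals are against the uniform law. This is the required convergence in law.

After division by $\gamma^L$, the quantities $J_T$, $J_V$, $R$ and $R'$ are continuous functions of the phases that do not depend on $\gamma$. Each asserted comparison is unchanged by this division, and defines an open set when written with strict inequalities. By the portmanteau theorem, its probability under (8) is at least its probability under (2) minus $1/N$, for all sufficiently large $\gamma$. Choose $\gamma_N$ so that this holds for the comparisons with tolerances $1,\frac12,\dots,\frac1N$, and for (7). ∎
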